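\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thm-restate,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\pto}{\overset{P}{\to}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[Efficiency of prognostic score adjustment in GLMs]
{A short proof of the efficiency of prognostic score adjustment for marginal effects with GLMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A prognostic score learned from historical controls can make the analysis of a randomized clinical trial more precise. Højbjerre-Frandsen, van der Laan and Schuler showed that the plug-in estimator from a generalized linear model adjusted for such a score is semi-parametrically efficient when the score is consistent and the treatment effect is additive on the link scale. We give a short, self-contained proof of this theorem. The estimator differs from its efficient linear approximation by one explicit remainder, which is a holomorphic function of the regression coefficients. The mean value property therefore controls it uniformly through a single variance calculation. No targeted maximum likelihood theory, Donsker or entropy condition, or rate of convergence is needed. Provided the fitted coefficients stay bounded, the same proof covers a score that becomes collinear with the other covariates in the limit.
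\end{abstract}

\maketitle

\section{Introduction}

In a randomized clinical trial (RCT), adjusting for baseline covariates that predict the outcome reduces the variance of the estimated treatment effect. Prognostic score adjustment builds one such covariate by training a prediction model on historical controls. For linear models, \citet{Schuler2022} proved that this is efficient under a constant treatment effect, and \citet{Seya2026} showed that estimating the score has no first-order effect whenever it converges in $L^2$. \citet{HLS2025}, henceforth HLS, extended the efficiency result to generalized linear models (GLMs) and general marginal effects. Their Theorem~1 is the subject of this paper.

The proof in HLS has several layers. It starts from the asymptotic linearity theorem of \citet{Rosenblum2010}, which rests on the theory of targeted maximum likelihood estimation \citep{vdLRubin2006} and a Donsker condition, and which has to be checked again for the Negative Binomial family. That theorem is applied with the score held fixed, giving a limiting GLM and an influence function for each historical sample. These are then shown to approach their oracle versions. Because the score changes with the trial size, this route also needs the remainder in the fixed-score expansion to be small uniformly over the scores, a point HLS do not address. Uniformity of this kind is usually obtained from entropy bounds and maximal inequalities, as in the general theories of \citet{Guo2023} and \citet{Bannick2023}.

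In this paper we replace these layers by one observation: every inverse link in the theorem is holomorphic. A holomorphic function equals its average over a disc, so its supremum is bounded by an integral, and an expectation can be moved inside an integral. The uniform bound thus reduces to the variance of a sum of independent terms.

The ingredients are classical. The identity between the plug-in and augmented inverse probability weighted estimators is well known \citep{Firth1998,Rosenblum2010,Guo2023}, as is the use of concavity to prove consistency \citep{Hjort1993}. Bounding a random analytic function through its pointwise moments is a standard device in probability \citep{Biggins1992,Shirai2012}. Our contribution is to apply that device to the remainder of the plug-in estimator, one eigendirection of the design at a time. We first set out the notation and the estimator, and then state the theorem and examine its conditions. The whole proof is in Appendix~\ref{app:proof}.

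\section{Setting and notation}

The trial consists of $n$ independent copies of $O=(W,A,Y)$, with baseline covariates $W\in\mathcal W$, treatment $A\in\{0,1\}$ and outcome $Y\in\mathcal Y$. By randomization $A$ is independent of $W$, and $\pi_a=P(A=a)\in(0,1)$. We write $\Pn$ for the average over the trial participants, $1_a(A)$ for the indicator of $A=a$, and $\|U\|_2=(\E|U|^2)^{1/2}$. Let
\[
\mu(w,a)=\E[Y\mid W=w,A=a],\qquad \Psi_a=\E[\mu(W,a)].
\]
The estimand is the marginal effect $\Psi=r(\Psi_1,\Psi_0)$ for a continuously differentiable $r$. With $r_a'=\partial r/\partial\Psi_a$ evaluated at the true means, put
\begin{equation}\label{eq:eif}
\phi_a=\frac{1_a(A)}{\pi_a}\bigl(Y-\mu(W,a)\bigr)+\mu(W,a)-\Psi_a,
\qquad \phi_\Psi=r_0'\phi_0+r_1'\phi_1 .
\end{equation}

Efficiency has its usual meaning, as in HLS. In the model for the trial that assumes only randomization, $\phi_\Psi$ is the efficient influence function of $\Psi$ \citep{Robins1994,Hahn1998}. Hence no regular and asymptotically linear (RAL) estimator has asymptotic variance below $\var(\phi_\Psi)$, and an estimator satisfying
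\begin{equation}\label{eq:goal}
\hat\Psi-\Psi=\Pn\phi_\Psi+o_P(n^{-1/2})
\end{equation}
is regular and attains this bound \citep[Theorem~25.20 and Lemma~25.23]{vdV1998}. Our task is to prove \eqref{eq:goal}.

\section{Estimating marginal effects with generalized linear models}

The working model is a GLM from one of the six families treated by HLS, with canonical link $g$. The inverse link $h=g^{-1}$ and its real domain $I$ are listed below. Multiplying a link by a nonzero constant does not change the fitted means.
\begin{center}
\begin{tabular}{llllll}
\toprule
Family & $h(z)$ & $I$ & Family & $h(z)$ & $I$\\
\midrule
Normal & $z$ & $\R$ & Gamma & $-1/z$ & $(-\infty,0)$\\
Binomial & $e^z/(1+e^z)$ & $\R$ & Inverse Normal & $(-2z)^{-1/2}$ & $(-\infty,0)$\\
Poisson & $e^z$ & $\R$ & Neg.\ Binomial ($k$ known) & $ke^z/(1-e^z)$ & $(-\infty,0)$\\
\bottomrule
\end{tabular}
\end{center}
We use only two properties of $h$. First, $h'>0$ on $I$. Second, $h$ is holomorphic on an open subset of $\CC$ containing $I$: the strip $|\operatorname{Im}z|<1$ serves for the families on the left, and the half-plane $\operatorname{Re}z<0$ for those on the right.

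Let $X_a\in\R^d$ be a participant's row of the design matrix with treatment set to $a$, and let $X=X_A$ be the observed row. The first two entries of $X_a$ are $1$ and $a$. With $B'=h$, the log-likelihood is, up to a positive factor and an additive constant,
\[
L_n(\beta)=\Pn\bigl[Y X^\top\beta-B(X^\top\beta)\bigr].
\]
It is concave on the open convex set where all observed linear predictors lie in $I$. Given a maximum likelihood estimate (MLE) $\hat\beta$, the plug-in estimator of \citet{Rosenblum2010} is
\begin{equation}\label{eq:estimator}
\hat\Psi_a=\Pn\, h(X_a^\top\hat\beta),\qquad \hat\Psi=r(\hat\Psi_1,\hat\Psi_0).
\end{equation}
The likelihood equations for the intercept and the treatment say that the residuals sum to zero in each arm:
\begin{equation}\label{eq:score}
\Pn\bigl[1_a(A)\bigl(Y-h(X_a^\top\hat\beta)\bigr)\bigr]=0,\qquad a\in\{0,1\}.
\end{equation}

\section{Leveraging a prognostic model}

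Let $\hat\rho=\hat\rho_{\tilde n}$ be a function learned from $\tilde n$ historical controls, independent of the trial. Expectations are taken over both samples, and \emph{uniformly bounded} means almost surely bounded by a constant that does not depend on the sample sizes. The score enters the design on the link scale:
\[
X_a=x\bigl(W,a,g(\hat\rho(W))\bigr),\qquad
x(w,a,s)=\bigl(1,a,s,f_1(w,a,s),\dots,f_l(w,a,s)\bigr)^\top .
\]
The pre-specified terms $f_j$ are measurable, bounded on compact sets and continuous in $s$. They usually do not involve $s$, but we allow interactions with the score. Replacing $\hat\rho(W)$ by $\mu(W,0)$ gives the \emph{oracle} rows $X_a^\circ$ and $X^\circ=X^\circ_A$. We set $\Sigma=\E[X^\circ X^{\circ\top}]$.

\subsection{Efficiency}

The treatment effect is additive on the link scale if $g(\mu(W,1))=\zeta+g(\mu(W,0))$ for a constant $\zeta$. Equivalently,
\begin{equation}\label{eq:additive}
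\mu(W,a)=h\bigl(X_a^{\circ\top}\beta^\circ\bigr)\quad\text{for } a\in\{0,1\},
\qquad\text{where }\beta^\circ=(0,\zeta,1,0,\dots,0)^\top .
\end{equation}

HLS place their regularity conditions on the GLM outside the statement of the theorem, in their Section~3 and Appendix~C. We collect the ones we need. Fix a compact convex parameter set $\Theta$ with $\beta^\circ$ in its interior; in HLS this is $\{\beta:|\beta|\le b\}$.
\begin{enumerate}
\item[(R1)] The covariate $g(\hat\rho(W))$ is uniformly bounded. Almost surely, $X_a^\top\beta$ lies in a fixed compact interval $J\subset I$ for all $\beta\in\Theta$ and $a\in\{0,1\}$.
\item[(R2)] Either (a) $\Sigma$ is nonsingular, or (b) with probability tending to one, $\hat\beta$ exists and lies in $\Theta$.
\end{enumerate}

These ask for nothing beyond what the original proof uses. The bound on $g(\hat\rho(W))$ is invoked in Appendix~C.3 of HLS. The rest of (R1) is then automatic when $I=\R$. When $I=(-\infty,0)$ it keeps the linear predictor away from the singularity at $0$, which HLS arrange through their restriction on the Gamma and Inverse Normal families and the Lipschitz condition of their Lemma~3. Condition (R2a) is linear independence of the oracle columns. It is equivalent to the strict concavity of the oracle expected log-likelihood, on which their Lemma~3 and Theorem~6 rely. The alternative (R2b) is an extension. It allows, for example, $g(\mu(W,0))$ to be linear in covariates that are also adjusted for directly.

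\begin{restatable}[HLS, Theorem~1]{theorem}{maintheorem}\label{thm:main}
Let $\mathcal W$ and $\mathcal Y$ be compact, let the treatment effect be additive on the link scale, and let $n\to\infty$ with $n=\mathcal O(\tilde n)$. Suppose that $\hat\rho_{\tilde n}$ is uniformly bounded, that $\|\hat\rho_{\tilde n}(W)-\mu(W,0)\|_2\to0$ as $\tilde n\to\infty$, and that the regularity conditions \textup{(R1)} and \textup{(R2)} hold. Then the plug-in estimator \eqref{eq:estimator} satisfies \eqref{eq:goal}. In particular, it is consistent, and its asymptotic variance is the smallest among RAL estimators with access to $W$.
\end{restatable}

The proof is given in Appendix~\ref{app:proof}. Under (R2a) it also shows that, with probability tending to one, the MLE exists, is unique and coincides with the maximizer of $L_n$ over $\Theta$. It therefore does not matter which of the two is used.

\subsection{The role of the regularity conditions}

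The following examples, which are not needed for the proof, show that neither condition can simply be deleted. In both, $W$ is uniform on $[0,1]$, $\pi_1=1/2$, $\zeta=0$ and $\tilde n=n$.

\smallskip
\noindent\textbf{A bound on $\hat\rho$ does not replace (R1).}
Let $Y$ be binary with mean $1/4$ if $W\le1/2$ and $3/4$ otherwise, and use logistic regression with $x=(1,a,s)^\top$. Let $\hat\rho(W)=\mu(W,0)$, except that $g(\hat\rho(W))=-n^2$ on $S=\{W\le n^{-2/3}\}$. Then $0<\hat\rho<1$, the score converges in $L^2$, and (R2a) holds.

With probability tending to one, both outcomes occur in each of the six cells defined by arm and score. The MLE then exists, and $L_n(\hat\beta)\ge L_n(0)=-\log2$ bounds each fitted linear predictor by $n\log2$ in absolute value. The coefficient of the score is therefore $\mathcal O(1/n)$, so outside $S$ the prediction $h(X_a^\top\hat\beta)$ is constant up to $\mathcal O(1/n)$. By \eqref{eq:score}, $\hat\Psi_a$ is within $\mathcal O_P(n^{-2/3})$ of the sample mean of arm $a$. Hence $\hat\Psi_1-\hat\Psi_0$ has asymptotic variance $1$, whereas the efficiency bound is $3/4$.

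\smallskip
\noindent\textbf{Linear independence for each $n$ does not replace (R2).}
Let $Y$ be a fair random sign independent of $(W,A)$, use linear regression with $x=(1,a,s,as)^\top$, and let $\hat\rho(W)=1\{W\le1/n\}+n^{-2}1\{W>1/2\}$. The score converges to $\mu(W,0)=0$ in $L^2$, (R1) holds, and the columns are linearly independent for each $n\ge2$.

With probability tending to $1/(2e)$, exactly one participant has $W\le1/n$ and that participant is a control. On this event the fitted slope in the treated arm is $n^2T$, where $T$ is the difference between the treated means on $\{W>1/2\}$ and $\{W\le1/2\}$. Extrapolating to the exceptional participant gives $\hat\Psi_1=nT+\mathcal O(1)$. Given the event, $\sqrt n\,T$ has a nondegenerate normal limit, so $\hat\Psi_1$ is not even consistent.

\section{Discussion}

The proof gives each hypothesis a single role. The canonical link makes the error of the estimator explicit. Randomization centres the remainder at every value of the coefficients, including complex values, and analyticity turns this into a uniform bound. Additivity and consistency of the score make the remainder negligible at the one point $\beta^\circ$. The best-fitting GLM for a given estimated score is never introduced, and all six families are handled together.

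The argument also shows where the hypotheses have slack. The relation $n=\mathcal O(\tilde n)$ is used only to ensure $\tilde n\to\infty$. Compactness of $\mathcal Y$ is used only through $\E Y^2<\infty$, so unbounded counts are covered. On the other hand, we do rely on a fixed number of columns and an analytic inverse link. Entropy methods remain the appropriate tool for outcome models without this structure.

\appendix

\section{Supporting lemmas and proof of Theorem~\ref{thm:main}}\label{app:proof}

We work under the hypotheses of the theorem. The rows $X_a$ are uniformly bounded by (R1) and compactness of $\mathcal W$. Since $\hat\rho(W)\pto\mu(W,0)$, continuity, bounded convergence and \eqref{eq:additive} give
\begin{equation}\label{eq:L2}
\|X_a-X_a^\circ\|_2\to0,\qquad \|h(X_a^\top\beta^\circ)-\mu(W,a)\|_2\to0 .
\end{equation}
Fix an arm $a$, let $Z=1-1_a(A)/\pi_a$, and define the remainder
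\[
G_n(\beta)=\sqrt n\,\Pn\bigl[Z\bigl(h(X_a^\top\beta)-\mu(W,a)\bigr)\bigr].
\]
Given the historical data and all trial covariates, the $Z_i$ are independent and centred. Hence, for any bounded real or complex function $U$ of $W$ and the historical data,
\begin{equation}\label{eq:var}
\bigl\|\sqrt n\,\Pn[ZU]\bigr\|_2=\|Z\|_2\,\|U\|_2 .
\end{equation}

\subsection{Supporting lemmas}

\begin{lemma}\label{lem:fit}
With probability tending to one, $\hat\beta$ exists and lies in $\Theta$. Moreover, $(\hat\beta-\beta^\circ)^\top\Sigma\,(\hat\beta-\beta^\circ)\pto0$.
\end{lemma}

\begin{proof}
By \eqref{eq:L2} and the Cauchy--Schwarz inequality, replacing $X$ by $X^\circ$ and $h(X^\top\beta^\circ)$ by $\mu(W,A)$ changes each of the following averages by $o(1)$ in $L^1$. The law of large numbers then gives
\[
\nabla L_n(\beta^\circ)=\Pn\bigl[X\bigl(Y-h(X^\top\beta^\circ)\bigr)\bigr]\pto0,
\qquad \Sigma_n:=\Pn[XX^\top]\pto\Sigma .
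\]
Let $\bar\beta$ maximize $L_n$ over $\Theta$, taking $\bar\beta=\hat\beta$ whenever $\hat\beta$ exists and lies in $\Theta$. Put $t=\bar\beta-\beta^\circ$ and $c=\min_J h'>0$. By Taylor's theorem,
\[
0\le L_n(\bar\beta)-L_n(\beta^\circ)\le t^\top\nabla L_n(\beta^\circ)-\tfrac c2\,t^\top\Sigma_n t .
\]
Since $t$ is bounded, $t^\top\Sigma t\pto0$. This proves the lemma under (R2b). Under (R2a) it gives $\bar\beta\pto\beta^\circ$. With probability tending to one, $\bar\beta$ is then interior to $\Theta$ and $\Sigma_n$ is nonsingular, so $L_n$ is strictly concave and $\bar\beta$ is the unique MLE.
\end{proof}

\begin{lemma}\label{lem:mean}
There is a constant $C$, not depending on $n$ or $\tilde n$, such that for all $v\in\R^d$
\[
\E\sup_{\beta\in\Theta}\bigl|v^\top\nabla G_n(\beta)\bigr|\le C\,\|v^\top X_a\|_2 .
\]
\end{lemma}

\begin{proof}
Let $D=\{z\in\CC^d:\max_j|z_j|<\varepsilon\}$ and $\Omega=\Theta+D$. Because $X_a$ is uniformly bounded, we can fix $\varepsilon>0$ so small that, for all $z\in\Omega$, the number $X_a^\top z$ lies in a fixed complex neighbourhood of $J$ on which $h'$ is holomorphic and bounded, say by $M$. Then $v^\top\nabla G_n$ extends to the holomorphic function
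\[
F(z)=\sqrt n\,\Pn\bigl[Z\,(v^\top X_a)\,h'(X_a^\top z)\bigr],\qquad z\in\Omega,
\]
and \eqref{eq:var} gives $\E|F(z)|\le M\|Z\|_2\|v^\top X_a\|_2$ at every $z\in\Omega$. By the mean value property in each coordinate, $F(\beta)$ is the average of $F$ over $\beta+D$. Therefore
\[
\sup_{\beta\in\Theta}|F(\beta)|\le\frac1{\vol D}\int_\Omega|F|,
\]
where volumes and the integral refer to Lebesgue measure on $\CC^d$. Taking expectations proves the claim with $C=M\|Z\|_2\vol\Omega/\vol D$.
\end{proof}

\subsection{Efficiency of the GLM adjusted for the estimated score}

\maintheorem*

\begin{proof}
We work on the event that $\hat\beta\in\Theta$, whose probability tends to one by Lemma~\ref{lem:fit}. By \eqref{eq:score} and \eqref{eq:eif} respectively,
\[
\hat\Psi_a=\Pn\Bigl[\frac{1_a(A)}{\pi_a}Y+Z\,h(X_a^\top\hat\beta)\Bigr],
\qquad
\Psi_a+\phi_a=\frac{1_a(A)}{\pi_a}Y+Z\,\mu(W,a).
\]
Hence $\sqrt n\,(\hat\Psi_a-\Psi_a-\Pn\phi_a)=G_n(\hat\beta)$, and we show that this tends to zero in probability.

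Let $v_1,\dots,v_d$ be an orthonormal eigenbasis of $\Sigma$ with eigenvalues $\lambda_1,\dots,\lambda_d\ge0$. The mean value theorem on the segment from $\beta^\circ$ to $\hat\beta$ gives
\[
|G_n(\hat\beta)|\le|G_n(\beta^\circ)|
+\sum_{j=1}^d\bigl|v_j^\top(\hat\beta-\beta^\circ)\bigr|\cdot\sup_{\beta\in\Theta}\bigl|v_j^\top\nabla G_n(\beta)\bigr| .
\]
The first term is $o_P(1)$ by \eqref{eq:L2} and \eqref{eq:var}. Each product in the sum is also $o_P(1)$:
\begin{itemize}
\item If $\lambda_j>0$, the first factor is $o_P(1)$ by Lemma~\ref{lem:fit}, and the second is $\mathcal O_P(1)$ by Lemma~\ref{lem:mean}.
\item If $\lambda_j=0$, the first factor is bounded. The second is $o_P(1)$ by Lemma~\ref{lem:mean}, because $\|v_j^\top X_a\|_2^2\to\|v_j^\top X_a^\circ\|_2^2\le\lambda_j/\pi_a=0$.
\end{itemize}
Thus $\hat\Psi_a-\Psi_a=\Pn\phi_a+o_P(n^{-1/2})$ for both arms. Each $\phi_a$ has mean zero and finite variance, so the delta method yields \eqref{eq:goal}.
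\end{proof}

\end{document}
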